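# Slack Rescaling Has No Fast Convex Substitute, and Needs None

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that slack-rescaled structural SVM cannot be reduced to margin rescaling, and that no tractable convex surrogate can take its place. For labels with $n$ bits, we give one training set on which slack rescaling has Hamming error $O(\log^2 n)$, while every symmetric convex surrogate computable with polynomially many margin-oracle calls has error $\Omega(n/\log n)$. For explicitly given models with normalized weights, a gap of $n^{1-\epsilon}$ holds against every polynomial-time convex surrogate unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The error guarantee of slack rescaling can nevertheless be attained efficiently. We give a learner that uses only the margin oracle and has minimax-optimal regret against the slack-rescaled loss.

## 1 Introduction

Structural SVM trains a structured predictor by minimizing one of two convex bounds on its error [19]. Margin rescaling adds the error to the score, so training uses the same inference routine as prediction. Slack rescaling multiplies the two. It often predicts better, but the product does not decompose.

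Several authors have tried to obtain the accuracy of the second form at the cost of the first. Sarawagi and Gupta [16] search over rescaled margin problems. Choi, Meshi and Srebro [7] show that this one-parameter search can miss the most violating label, and repair it with a constrained oracle. Choi [6] optimizes over fractional labels, and Bauer and Nakajima [2] solve the problem exactly for bounded treewidth. These results leave open whether a better reduction, or a different convex loss, works whenever margin rescaling does. Known hardness for submodular errors [20] does not decide this, since it affects both forms.

In this paper we consider three properties of a learning method:

1. It minimizes a convex surrogate.
2. It is efficient whenever margin rescaling is.
3. Its error is bounded by the optimum of the slack-rescaled objective.

Slack rescaling has the first and third properties, and margin rescaling has the first two. Our main result is that all three cannot hold together, even if the third is relaxed by a factor $n^{1-\epsilon}$. We then obtain the last two with the optimal additive term.

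The closest lower bounds are those of Long and Servedio [12] and Ben-David et al. [3] for binary classification. They concern guarantees that no convex loss attains. Here a convex loss does attain the guarantee, and we prove that every such loss is intractable. The closest upper bounds are the horizon-independent surrogate regret bounds of van der Hoeven [11] for multiclass problems and Sakaue et al. [15] for smooth Fenchel–Young losses. The latter authors note that their method seems difficult to apply to hinge losses.

## 2 Problem Formulation

Labels lie in $\mathcal Y\subseteq\{0,1\}^n$, and $L$ is the Hamming distance. A weight vector $w$ in a closed convex set $W$ defines $f(z)=w^\top\phi(x,z)$. For an example $(x,y)$, its *score* is the function $\theta(z)=f(z)-f(y)$. As in [7], let
$$h(z)=1+\theta(z),\qquad g(z)=L(z,y),\qquad \Phi(z)=h(z)g(z).$$
The slack-rescaled loss is $\Phi^*(\theta)=\max_z\Phi(z)$. The *error* of $\theta$ is the largest $g(z)$ over maximizers $z$ of $\theta$, and it is at most $\Phi^*(\theta)$. The error on a training set is the average over its examples. Training with a loss $S$ means solving
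$$\min_{w\in W}\ \frac C2\|w\|^2+\frac1m\sum_{i=1}^m S(\theta_{i,w}).\tag{1}$$

The *margin oracle* takes $u\in\mathbb R^n$ and returns the lexicographically first maximizer of $\theta(z)+u^\top z$, together with its score. It includes the *$\lambda$-oracle* of [7], which maximizes $h+\lambda g$.

For the lower bounds we take $\mathcal Y=\{0,1\}^n$, identify labels with sets $A\subseteq[n]$, and let every true label be $\emptyset$. Thus $\theta(\emptyset)=0$ and $g(A)=|A|$. All features are supermodular and all weights are nonnegative, so the margin oracle runs in polynomial time [9]. A supermodular score is *pairwise* if it is a quadratic polynomial in the bits. For such scores the oracle is a graph cut.

Let
$$\pi_0(A)=-|A|,\qquad \pi_1(A)=-|A|+2\cdot\mathbf 1[1\in A].$$
The first score predicts correctly and the second gets one bit wrong. A *convex surrogate* is any real convex function $S$ on supermodular scores such that
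$$\Delta_\sigma:=S(\sigma\pi_1)-S(\sigma\pi_0)>0\quad\text{for all }\sigma>0.$$
It need not be calibrated or bound the error. It is *symmetric* if permuting the coordinates leaves it unchanged.

We say $S$ is *computable with $Q$ calls* if, for each $\sigma>0$, some algorithm estimates $S(\sigma\theta)$ within $\Delta_\sigma/3$, with probability at least $2/3$, using at most $Q$ oracle calls on $\theta$. Margin rescaling, the perceptron loss and pseudo-likelihood are symmetric examples with $Q\le n$.

## 3 Optimization for Slack Rescaling and Its Substitutes

In this section we show that a surrogate with small error must tell two kinds of scores apart, and then that doing so is hard.

### 3.1 Geometrical interpretation

Consider supermodular scores with $\|\theta\|_\infty\le n^4$. Call such a score

- *$\kappa$-flat* if $\Phi^*(\theta)\le\kappa$;
- *$a$-peaked* if $\theta(H)\ge4$ for some $H\ni1$ with $|H|\ge a$.

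The label $H$ need not maximize a peaked score. However, it does maximize the midpoint between that score and a suitable score of zero slack loss. Convexity therefore forces an accurate surrogate to notice $H$.

We use two pairwise supermodular scores:
$$\chi(A)=-\frac{|A|(n-|A|)}{n^2},\qquad b(A)=\begin{cases}-1&1\in A,\\-|A|&1\notin A.\end{cases}$$
Note that $-\frac14\le\chi\le0$, that every mixed second difference of $\chi$ equals $2/n^2$, and that $\Phi^*(b)=0$.

**Lemma 1.** *Let $n\ge16$ and $\kappa\ge3$. Let $\theta_F$ be $\kappa$-flat and $\theta_P$ be $a$-peaked. There is a training set with at most $20\log_2n$ examples and two supermodular features with the following properties. Write $w=\sigma(1-s,2s)$, where $\sigma>0$ and $0\le s\le1$.*

1. *At $w=(0,2)$ the average slack-rescaled loss is at most $2\kappa$.*
2. *If $s\le\frac12$, the error is at least $a/(10\log_2n)$.*
3. *Let $S$ be any convex surrogate satisfying*
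$$S(\sigma(\theta_P+\chi))-S(\sigma(\theta_F+\chi))<\Delta_\sigma.\tag{2}$$
*If $s\ge\frac12$, then for every $C\ge0$ the objective (1) is larger at $w$ than at $(\sigma,0)$.*

*The features are linear combinations of $\theta_F$, $\theta_P$ and quadratic polynomials.*

*Proof.* Let $H$ witness that $\theta_P$ is peaked. The pairwise supermodular score
$$v(A)=-|A\setminus H|-|A\cap H|\,|H\setminus A|$$
vanishes at $\emptyset$ and $H$, and lies in $[-n^2,-1]$ elsewhere. Put
$$\gamma=b+n^4v,\qquad \xi=\tfrac12(\theta_P+\gamma)+\chi,\qquad\mu=\tfrac12(\xi+b).$$
Then $\Phi^*(\gamma)=0$ and $\|\mu\|_\infty\le n^7$. Also $\xi(H)\ge\frac54$, and $\xi(A)\le0$ for $A\ne H$.

Let $K=\lceil\log_2(2n^9)\rceil$ and $r=2^{-K}$. For $\zeta\in\{\theta_F,\gamma\}$ define
$$\zeta'=\frac{\zeta+\chi-r\mu}{1-r}.$$
The second differences of $r\mu$ are at most $4rn^7\le2/n^2$, so $\zeta'$ is supermodular. Moreover, $1+\zeta'\le(1+\zeta+\frac1{2n^2})/(1-r)$, so $\Phi^*(\zeta')\le2\kappa$.

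Let the pair $(\theta,\theta')$ denote the example with features $\theta$ and $\theta'/2$. Its score at $w$ is $\sigma((1-s)\theta+s\theta')$. For each of the two choices of $\zeta$, take the chain of examples
$$(\xi,b),\qquad\big(\zeta'+2^{-j}(\mu-\zeta'),\ \zeta'\big)\quad(j=0,\dots,K-1).$$
Add the example $(\pi_0,\,2\pi_1-\pi_0)$. This gives $m=2K+3\le20\log_2n$ examples.

At $w=(0,2)$ each score is the second member of its pair. Since $\Phi^*(2\pi_1-\pi_0)=6\le2\kappa$, claim 1 follows.

For $s\le\frac12$, the score $(1-s)\xi+sb$ is positive at $H$ and nonpositive elsewhere. Both copies of $(\xi,b)$ therefore predict $H$. The error is at least $2a/m$, which proves claim 2.

For claim 3, write $S_\sigma(\theta)=S(\sigma\theta)$, and let $F(s)$ be the sum of the surrogate losses. Within a chain, the midpoint of each pair is the first member of the next. The last midpoint is $(1-r)\zeta'+r\mu=\zeta+\chi$. The sums telescope, and
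$$\begin{aligned}F(\tfrac12)-F(0)&=S_\sigma(\theta_F+\chi)+S_\sigma(\gamma+\chi)-2S_\sigma(\xi)+\Delta_\sigma\\&\ge S_\sigma(\theta_F+\chi)-S_\sigma(\theta_P+\chi)+\Delta_\sigma>0.\end{aligned}$$
The first inequality holds because $\xi$ is the midpoint of $\theta_P+\chi$ and $\gamma+\chi$. Since $F$ is convex, $F(s)>F(0)$ for all $s\ge\frac12$. For these $s$ we also have $\|w\|\ge\sigma$. ∎

The training set does not depend on $S$, so it can serve against many surrogates at once.

### 3.2 Limitation of the margin oracle

The margin oracle cannot distinguish flat scores from peaked ones. This gives our main theorem, which needs no complexity assumption (see Appendix A for the proof).

**Theorem 1.** *Let $n\ge16$, $4\le k\le n$ and $W=\mathbb R_+^2$. There is a training set with at most $20\log_2n$ examples and two supermodular features such that:*

1. *For $0\le C\le1$, every minimizer of the slack-rescaled objective has error at most $4k^2+2$.*
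2. *For every $C\ge0$ and every symmetric convex surrogate computable with $Q\le e^{0.3k}/(45n)$ calls, every minimizer of (1) has error at least $n/(20\log_2n)$.*

For polynomial $Q$ we can take $k=O(\log n)$. Because the training set is the same for all these surrogates, tuning the loss, its scale or the regularization constant does not help.

The gap relative to the slack-rescaled optimum is tight up to logarithmic factors. Indeed, the margin-rescaled loss $\max_A(|A|+n\theta(A))$ lies between the error and $n\Phi^*(\theta)$. For $C=0$, its minimizers thus have error at most $n$ times that optimum. By this measure, margin rescaling is essentially the best of these surrogates.

### 3.3 Limitation of polynomial time

We next allow the algorithm to read the model. A score is *explicit* if it is given as a rational linear combination of a quadratic polynomial and functions $A\mapsto\operatorname{rank}\bigcup_{j\in A}V_j$, where the $V_j$ are listed sets of vectors over $\mathbb F_3$. The next two theorems are proved in Appendix B. The first drops the symmetry assumption but fixes the normalization of $w$.

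**Theorem 2.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and let $W=\{w\in\mathbb R^2_+:2w_1+w_2=2\}$. Let $S=(S_n)$ be convex surrogates that can be evaluated within $\Delta_1/3$ in polynomial time on explicit supermodular scores. For every $\epsilon\in(0,1)$ and infinitely many $n$, there is a training set of $O(\log n)$ examples with explicit supermodular features such that:*

1. *Some $w\in W$ has average slack-rescaled loss at most $n^\epsilon$.*
2. *For every $C\ge0$, every minimizer of (1) has error at least $n^{1-\epsilon}$.*

The same reduction determines the approximability of slack rescaling itself.

**Theorem 3.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$ and fix $\epsilon\in(0,1)$. For explicit supermodular features, no randomized polynomial-time algorithm can do any of the following:*

1. *Find a label $z$ with $\Phi(z)\ge\Phi^*/n^{1-\epsilon}$.*
2. *Find $w\in\mathbb R^2_+$ whose slack-rescaled objective is within a factor $n^{1-\epsilon}$ of the optimum, even with two examples and $C=1$.*
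3. *Implement the constrained oracle of [7], which maximizes $h+\lambda g$ over labels with $\alpha h>g\ge\beta h$.*

*Under the Small Set Expansion Hypothesis (SSEH) [14], Theorems 2 and 3 hold with "pairwise" in place of "explicit".*

Part 3 concerns actual labels. It does not apply to the fractional labels of a linear programming relaxation, which the experiments in [7] allow.

## 4 Algorithms

We now obtain the guarantee of slack rescaling without minimizing a surrogate. In this section $\mathcal Y\subseteq\{0,1\}^n$ is arbitrary and $\|\phi(x,z)-\phi(x,y)\|\le R$. We assume that the margin oracle is available for every $w\in W$, and that the Euclidean projection $\Pi_W$ can be computed.

### 4.1 A single call to the $\lambda$-oracle

Let $y^\circ$ maximize $f$, and define
$$c(z)=f(y^\circ)-f(z)\ge0,\qquad\rho(y)=\max_z\big(L(z,y)-2n\,c(z)\big).$$
The function $\rho$ is a structured ramp loss [5]. It satisfies $L(y^\circ,y)\le\rho(y)\le n$. One oracle call may return a label far from the most violating one, but the violation of that label still dominates $\rho$.

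**Lemma 2.** *For true label $y$, let $z$ be returned by the $\lambda$-oracle with $\lambda=1/(2n)$. For $0\le\tau\le1/(4n)$,*
$$\Phi(z)-\tau g(z)^2\ \ge\ \rho(y)(1+c(y))-\tau\rho(y)^2 .$$

*Proof.* Write $g=g(z)$ and $\rho=\rho(y)$. The label $z$ attains $\rho$, so $g-\rho=2n\,c(z)\ge0$. Since $\rho\le g\le n$,
$$\Phi(z)=g\,(1+c(y)-c(z))\ge g+\rho\,c(y)-n\,c(z)=\rho(1+c(y))+\tfrac12(g-\rho).$$
Finally, $\tau(g^2-\rho^2)\le2n\tau(g-\rho)\le\frac12(g-\rho)$. ∎

### 4.2 Prediction with the margin oracle

Following the idea of [11, 15], we randomize the prediction so that the error saved pays for the gradient step. The difficulty here is that exponentially many labels may be nearly tied. We summarize them by a barycentric spanner [1] (see Appendix C for the proof).

**Lemma 3.** *Without knowing the true label, and with $O(n^2\log(2n))$ calls to the margin oracle, one can compute a distribution $p$ on $\mathcal Y$ such that for all $y\in\mathcal Y$,*
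$$\mathbb E_{z\sim p}L(z,y)\le\rho(y)(1+c(y))-\frac{\rho(y)^2}{600n^2}.$$

**Algorithm 1.** Start from $w_1=\Pi_W(0)$. In round $t$:

1. Receive $x_t$ and predict $\hat y_t\sim p$, with $p$ from Lemma 3.
2. Receive $y_t$ and obtain $z_t$ from the $\lambda$-oracle with $\lambda=1/(2n)$.
3. Set $d_t=L(z_t,y_t)\big(\phi(x_t,z_t)-\phi(x_t,y_t)\big)$ and $w_{t+1}=\Pi_W(w_t-\eta d_t)$.

Write $\Phi_t^*(u)$ for the slack-rescaled loss of $u$ on example $t$.

**Theorem 4.** *With $\eta=1/(300n^2R^2)$, for every sequence of examples and every $u\in W$,*
$$\sum_{t=1}^T\mathbb E\,L(\hat y_t,y_t)\le\sum_{t=1}^T\Phi_t^*(u)+150\,n^2R^2\|u\|^2 .$$

*Proof.* The affine function $\ell_t(u)=L(z_t,y_t)+d_t^\top u$ is at most $\Phi_t^*(u)$, and $\ell_t(w_t)=\Phi(z_t)$. Summing the inequalities $\|w_{t+1}-u\|^2\le\|w_t-\eta d_t-u\|^2$ gives
$$\sum_t\Big(\ell_t(w_t)-\frac{\eta R^2}{2}L(z_t,y_t)^2\Big)\le\sum_t\Phi^*_t(u)+\frac{\|u\|^2}{2\eta}.\tag{3}$$
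Apply Lemmas 2 and 3 with $\tau=\eta R^2/2=1/(600n^2)$. ∎

For i.i.d. examples, consider the predictor from a uniformly random round. By Theorem 4, its expected test error is at most the optimum of the population slack-rescaled objective with $C=300n^2R^2/T$, with no further term.

One can also predict $y^\circ$ in step 1 and take $\eta=B/(nR\sqrt T)$. Lemma 2 gives $L(y^\circ,y_t)\le\ell_t(w_t)$, so (3) yields the additive term $nRB\sqrt T$ for $\|u\|\le B$. This simpler bound is a standard argument for cost-sensitive perceptrons (compare [8]). On the training set of Theorem 1, it finds a weight vector with expected error $O(k^2)$ in polynomial time.

### 4.3 Optimality

Together, the two bounds are optimal up to a constant in the worst case over label sets (see Appendix D for the proof). Exact slack-rescaled inference therefore cannot improve them.

**Theorem 5.** *Let $n\ge4$ be a power of two, $RB\ge2$ and $T\ge R^2B^2$. There is a label set such that, for every learner, some sequence of examples and some $u$ with $\|u\|\le B$ satisfy*
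$$\sum_t\mathbb E\,L(\hat y_t,y_t)-\sum_t\Phi_t^*(u)=\Omega\big(\min\{nRB\sqrt T,\ n^2R^2B^2\}\big).$$

## 5 Summary

Slack rescaling can be more accurate, by a factor of almost $n$, than every symmetric convex surrogate efficiently computable from the margin oracle. Its objective is hard to approximate to nearly the same factor, even when margin rescaling is easy. Its error guarantee is still attainable with the margin oracle, at the optimal rate.

These are worst-case results and do not measure the gap on typical data. Our lower bounds for graph cuts rely on SSEH, and they use dense graphs rather than grids.

## References

1. B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *JCSS*, 2008.
2. A. Bauer and S. Nakajima. Polynomial-time exact MAP inference on discrete models with global dependencies. arXiv:1912.12090.
3. S. Ben-David, D. Loker, N. Srebro and K. Sridharan. Minimizing the misclassification error rate using a surrogate convex loss. *ICML*, 2012.
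4. P. Berman and G. Schnitger. On the complexity of approximating the independent set problem. *Information and Computation*, 1992.
5. O. Chapelle, C. Do, Q. Le, A. Smola and C. Teo. Tighter bounds for structured estimation. *NIPS*, 2008.
6. H. Choi. *Efficient Structured Surrogate Loss and Regularization in Structured Prediction.* PhD thesis, arXiv:1809.05550.
7. H. Choi, O. Meshi and N. Srebro. Fast and scalable structural SVM with slack rescaling. *AISTATS*, 2016.
8. K. Crammer, O. Dekel, J. Keshet, S. Shalev-Shwartz and Y. Singer. Online passive-aggressive algorithms. *JMLR*, 2006.
9. M. Grötschel, L. Lovász and A. Schrijver. The ellipsoid method and its consequences in combinatorial optimization. *Combinatorica*, 1981.
10. V. Guruswami, X. Ren and S. Tang. Strong inapproximability for a promise rank problem. arXiv:2605.11545.
11. D. van der Hoeven. Exploiting the surrogate gap in online multiclass classification. *NeurIPS*, 2020.
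12. P. Long and R. Servedio. Learning large-margin halfspaces with more malicious noise. *NIPS*, 2011.
13. P. Manurangsi. Inapproximability of maximum biclique problems, minimum $k$-cut and densest at-least-$k$-subgraph from the small set expansion hypothesis. arXiv:1705.03581.
14. P. Raghavendra and D. Steurer. Graph expansion and the unique games conjecture. *STOC*, 2010.
15. S. Sakaue, H. Bao, T. Tsuchiya and T. Oki. Online structured prediction with Fenchel–Young losses and improved surrogate regret for online multiclass classification with logistic loss. *COLT*, 2024.
16. S. Sarawagi and R. Gupta. Accurate max-margin training for structured output spaces. *ICML*, 2008.
17. A. Selman. P-selective sets, tally languages, and the behavior of polynomial time reducibilities on NP. *Mathematical Systems Theory*, 1979.
18. Z. Svitkina and L. Fleischer. Submodular approximation: sampling-based algorithms and lower bounds. *SIAM J. Computing*, 2011.
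19. I. Tsochantaridis, T. Hofmann, T. Joachims and Y. Altun. Support vector machine learning for interdependent and structured output spaces. *ICML*, 2004.
20. J. Yu and M. Blaschko. The Lovász hinge: a novel convex surrogate for submodular losses. arXiv:1512.07797.

## Appendix A. Proof of the limitation of the margin oracle

We first introduce notation that is also used in Appendix B. Let $U=\{2,\dots,n\}$, and write $B=A\cap U$ for a label $A$. For a supermodular $\nu:2^U\to\mathbb Z$ with $\nu(\emptyset)\ge1$, define
$$\theta_\nu(A)=5\nu(B)-5\nu(\emptyset)+(5\nu(\emptyset)-1)\,\mathbf 1[1\in A].$$
This is a supermodular score, and
$$1+\theta_\nu(A)\le5\nu(B),\quad\text{with equality if }1\in A.\tag{4}$$

We hide a random set, as in value-oracle lower bounds such as [18]. For $G\subseteq U$ of size $\lfloor n/2\rfloor$, call $B$ *special* if $B\subseteq G$ and $|B|\ge k$. Put
$$\nu_0(B)=\max(k-|B|,0),\qquad\nu_G(B)=\nu_0(B)+\mathbf 1[B\text{ is special}].$$
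Both functions are supermodular, since $k-\nu_0$ is the rank function of a uniform matroid and
$$k-\nu_G(B)=\min\big(k,\ |B\setminus G|+\min(|B\cap G|,k-1)\big)$$
is the rank function of a truncated partition matroid. By (4), $\theta_{\nu_G}$ is $(n/2)$-peaked, with witness $G\cup\{1\}$. Also $\theta_{\nu_0}$ is $2k^2$-flat, because $\max_j5(j+1)(k-j)\le\frac54(k+1)^2\le2k^2$.

**Lemma 4.** *For a fixed query $u$ and uniformly random $G$, the oracle answers differently on $\theta_{\nu_0}+\chi$ and $\theta_{\nu_G}+\chi$ with probability at most $14n\,e^{-0.3k}$.*

*Proof.* The second score exceeds the first on labels with special $B$, and equals it elsewhere. So if the answers differ, some maximizer for the second score has special $B$. Let $a_j=u_j/5$. Comparing this maximizer with labels having the same first bit, and using $|\chi|\le\frac14$, we get
$$\nu_0(B')+\sum_{j\in B'}a_j\le2+\sum_{j\in G}a_j^+\qquad\text{for all }B'\subseteq U,$$
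where $a_j^+=\max(a_j,0)$. Let $p_j=\min(a_j^+,1)$. The choices $B'=\{j:a_j>1\}$ and $B'=\{j:a_j>0\}$ give, respectively,
$$\sum_{j\in U}p_j\ge k-2,\qquad\sum_{j\in U\setminus G}p_j\le2 .$$
The first condition does not involve $G$, so assume it holds. If $G$ were chosen by independent fair coins, Markov's inequality would bound the probability of the second by
$$e^2\prod_{j\in U}\frac{1+e^{-p_j}}2\le e^{2-0.3(k-2)}\le14e^{-0.3k}.$$
The size $\lfloor n/2\rfloor$ is a mode among the $n$ possible sizes, so conditioning on it costs a factor of at most $n$. ∎

**Proof of Theorem 1.** Fix any $G_0\subseteq U$ of size $\lfloor n/2\rfloor$. Apply Lemma 1 with $\theta_F=\theta_{\nu_0}$ and $\theta_P=\theta_{\nu_{G_0}}$. The slack-rescaled objective at $(0,2)$ is at most $4k^2+2C$. Since this objective bounds the error at every $w$, part 1 follows.

For part 2, fix $S$ and $\sigma>0$. Run the evaluation algorithm, with the same coins, on $\theta_{\nu_0}+\chi$ and on $\theta_{\nu_G}+\chi$ for random $G$. The queries of the first run are independent of $G$. By Lemma 4, the runs differ with probability at most $14nQe^{-0.3k}<\frac13$. Each run is inaccurate with probability at most $\frac13$. Hence for some $G$ both runs can be accurate and identical, which gives
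$$S(\sigma(\theta_{\nu_G}+\chi))-S(\sigma(\theta_{\nu_0}+\chi))\le\tfrac23\Delta_\sigma .$$
By symmetry this also holds for $G_0$, so (2) holds for every $\sigma>0$. By Lemma 1, every nonzero minimizer has $s<\frac12$ and error at least $n/(20\log_2n)$. At $w=0$ all labels tie, and the error is $n$. ∎

## Appendix B. Proof of the limitation of polynomial time

We reduce from the problem of deciding whether a linear system $\mathcal I$ over $\mathbb F_3$ has a $0/1$ solution. This problem contains 1-in-3-SAT, so it is NP-complete.

Let $P_j$ be the space of $\mathbb F_3$-valued polynomial functions of degree at most $j$ on the Boolean cube, and write $x_J=\prod_{i\in J}x_i$. For a constant $k\ge1$, let $V$ be the space of linear functionals $\Lambda$ on $P_{4k}$ such that $\Lambda(pq)=0$ for every equation $p=0$ of $\mathcal I$ and every $q\in P_{4k-1}$.

Rank gaps of the following kind are proved by Guruswami, Ren and Tang [10], also using moment matrices. We give a short proof of the constant gap that we need.

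**Lemma 5.** *If $\mathcal I$ has no $0/1$ solution and $0\ne\Lambda\in V$, then the bilinear form $(r,q)\mapsto\Lambda(rq)$ on $P_{2k}$ has rank at least $k$.*

*Proof.* Choose a set $I$ of least size $j\le4k$ with $\Lambda(x_I)\ne0$.

Suppose $j\ge k$. For $J,J'\subseteq I$ of size $\lfloor j/2\rfloor$, the value $\Lambda(x_Jx_{I\setminus J'})$ is nonzero exactly when $J=J'$. So the rank is at least $\binom j{\lfloor j/2\rfloor}\ge k$.

Suppose $j<k$. Let $q$ be a product of fewer than $2k$ literals with $\Lambda(q)\ne0$. We claim that $\Lambda(qx_i)$ and $\Lambda(q(1-x_i))$ are both nonzero for some $i$. Otherwise, for every $i$ we have $\Lambda(qx_i)=a_i\Lambda(q)$ with $a_i\in\{0,1\}$. Then $0=\Lambda(pq)=p(a)\Lambda(q)$ for every equation, and $a$ is a solution.

Splitting in this way to depth $k$, starting from $x_I$, gives $2^k$ products of literals in $P_{2k}$. They satisfy $q^2=q$ and $\Lambda(q)\neq0$, and distinct ones have product zero. On these products the form is diagonal with nonzero diagonal entries. ∎

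For pairwise scores we use the following result instead.

**Fact** ([13, Lemma 9]). *Assume SSEH. For every $\delta>0$ it is NP-hard to distinguish bipartite graphs with $N$ vertices per side that contain $K_{(1/2-\delta)N,(1/2-\delta)N}$ from those that contain no $K_{\delta N,\delta N}$.*

**Lemma 6.** *Fix $\epsilon\in(0,1)$. Given $\mathcal I$ and any $n$ above a fixed polynomial in its size, one can sample in time $\mathrm{poly}(n)$ an explicit, integer-valued, supermodular score with $h\le n^\epsilon$ and the following property. With probability at least $1-1/n$, it is $n^{1-\epsilon}$-peaked if $\mathcal I$ is solvable and $n^\epsilon$-flat otherwise. Under SSEH the score can be taken pairwise.*

*Proof.* We amplify a constant gap by a randomized product, as in [4]. Let
$$\delta=4^{-2/\epsilon},\qquad D=\lfloor n^{\epsilon/3}\rfloor,\qquad\ell=\lceil\log_{1/\delta}n\rceil.$$
Each construction below has at most $3^D$ *candidates* and a random *test*. If $\mathcal I$ is solvable, some candidate passes the test with probability at least $\frac14$. Otherwise every candidate passes with probability at most $\delta$.

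We reserve at most $D$ coordinates of $U$ as auxiliary, and give every other coordinate of $U$ its own $\ell$ independent tests. A set of these test coordinates is *consistent* if a single candidate passes all their tests. Each construction yields a supermodular $\nu$ with $\nu(\emptyset)\ge1$ and $-2nD^2\le\nu\le D$, such that:

(∗) A set of test coordinates is consistent if and only if its union with some set of auxiliary coordinates has $\nu\ge1$.

*Explicit construction.* Choose $k$ with $3^{-k}\le\delta$. For polynomially large $n$ we have $\dim V\le D$. Evaluation at a solution is a nonzero element of $V$, so if $V=\{0\}$ we simply output $b$.

Otherwise, the candidates are the nonzero $\Lambda\in V$. A test is a uniform $r\in P_{2k}$, and $\Lambda$ passes it if $\Lambda(rq)=0$ for all $q\in P_{2k}$. Evaluation at a solution passes with probability $\frac13$. If there is no solution, Lemma 5 bounds every passing probability by $3^{-k}$.

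There are no auxiliary coordinates. Let $\nu(B)$ be the dimension of the subspace of $V$ that passes all tests of $B$. This is $\dim V$ minus a rank function, and (∗) holds.

*Pairwise construction.* Reduce $\mathcal I$ to a graph as in the Fact, and take $n$ large enough that $N\le D$. The candidates are the sets of $s=\lceil\delta N\rceil$ right vertices. A test is a uniform left vertex, and a candidate passes if all its members are adjacent to that vertex. The required passing probabilities follow from the Fact.

The right vertices serve as auxiliary coordinates. Let $e(B)$ count the pairs $(j,v)$ in which $j\in B$ is a test coordinate and $v\notin B$ is a right vertex not adjacent to some test of $j$. Put
$$\nu(B)=\#\{\text{right vertices outside }B\}-(s-1)-N\,e(B).$$
Each such pair contributes a term $-Nz_j(1-z_v)$, so $\nu$ is quadratic and supermodular. We have $\nu(B)\ge1$ exactly when $e(B)=0$ and at least $s$ right vertices lie outside $B$. This gives (∗).

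*Analysis.* We output $\theta_\nu$. For large $n$ it satisfies $\|\theta_\nu\|_\infty\le n^4$ and $h\le5D\le n^\epsilon$.

If $\mathcal I$ is solvable, a fixed candidate passes each of at least $n/2$ test coordinates independently, with probability at least $4^{-\ell}\ge n^{-\epsilon/2}/4$. By the Chernoff bound, it passes at least $n^{1-\epsilon}$ of them with probability at least $1-1/n$. By (∗) and (4), the score is then peaked.

If $\mathcal I$ is not solvable, the probability that some $3D$ test coordinates are consistent is at most
$$3^D\binom n{3D}n^{-3D}\le\frac{3^D}{(3D)!}\le2^{-D}\le\frac1n .$$
Outside this event, (∗) and (4) show that $h(A)>0$ implies $|A|\le5D$. Hence $\Phi^*\le25D^2\le n^\epsilon$. ∎

A *selector* receives two scores, one $n^\epsilon$-flat and one $n^{1-\epsilon}$-peaked, and identifies the peaked one. The next step is Selman's self-reduction argument [17].

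**Lemma 7.** *If for some $\epsilon\in(0,1)$ a randomized polynomial-time selector works on explicit scores for all large $n$, then $\mathrm{NP}\subseteq\mathrm{BPP}$. Under SSEH, a selector for pairwise scores suffices.*

*Proof.* Reduce the selector's failure probability to $1/n$ by repetition. Fix the variables of $\mathcal I$ one at a time. At step $i$, apply Lemma 6, with a common large $n$, to the two systems obtained by adding $x_i=0$ and $x_i=1$. Keep the system chosen by the selector.

If both systems are solvable, either choice is safe. If exactly one is, it is kept with probability at least $1-3/n$. For a solvable $\mathcal I$ we therefore reach a solution with probability at least $2/3$, and we can check it. ∎

**Proof of Theorem 2.** Suppose that for all large $n$ no such training set exists. Apply Lemma 1 to any explicit $n^{\epsilon/2}$-flat $\theta_F$ and $n^{1-\epsilon/2}$-peaked $\theta_P$. The set $W$ corresponds to $\sigma=1$. If (2) held for $\sigma=1$, the resulting training set would have both properties in the theorem. Hence
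$$S(\theta_P+\chi)\ge S(\theta_F+\chi)+\Delta_1 .$$
Comparing estimates of these two values gives a selector, contradicting Lemma 7. The pairwise case is identical. ∎

**Proof of Theorem 3.** For parts 1 and 2, use Lemmas 6 and 7 with $\epsilon/3$, and put $\kappa=n^{\epsilon/3}$ and $a=n^{1-\epsilon/3}$.

1. On a peaked score the algorithm finds a label with $\Phi\ge a/n^{1-\epsilon}>\kappa$. A flat score has no such label. This decides $\mathcal I$.

2. Given $\theta_1$ and $\theta_2$, form two examples with scores $w_1\theta_1+w_2b$ and $w_2\theta_2+w_1b$. Suppose $\theta_1$ is peaked, with witness $H$, and $\theta_2$ is flat. The objective at $(0,1)$ is at most $(1+\kappa)/2\le\kappa$. If $w_1\ge w_2$, the first example gives $H$ a score of at least $4w_1-w_2\ge0$, so the objective is at least $a/2>n^{1-\epsilon}\kappa$. The returned weights therefore satisfy $w_1<w_2$. The other case is symmetric, so we have a selector.

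3. Use Lemma 6 with $\epsilon=\frac15$, and query $\alpha=n+1$, $\beta=\lceil\sqrt n\rceil$. Since $h$ is an integer, $\alpha h>g$ means $h\ge1$. The witness of a peaked score has $g/h\ge n^{3/5}$ and is feasible. For a flat score, $h\ge1$ implies $g/h\le gh\le n^{1/5}$, so no label is feasible. One call decides $\mathcal I$. ∎

## Appendix C. Details of the prediction step

**Proof of Lemma 3.** Let $D=\rho(y^\circ)$, which takes one oracle call once $y^\circ$ is known. For an arbitrary label $y$, write $\rho=\rho(y)$, $c=c(y)$ and $L_0=L(y^\circ,y)$. By definition, $L_0\le\rho$ and $L_0\le D+2nc$. The triangle inequality gives $|\rho-D|\le L_0$. Therefore
$$D\le2\rho,\qquad\rho\le2D+2nc.\tag{5}$$

If $D<\frac12$, we predict $y^\circ$. The claim is clear for $y=y^\circ$. For any other $y$ we have $2nc\ge1-D>D$, so $\rho\le6nc$. The claimed upper bound is then at least $\rho\ge L_0$. From now on assume $D\ge\frac12$.

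*The spanner.* Put
$$\delta=\frac D{128n^2},\qquad q(z)=\frac1{1+c(z)/\delta},\qquad v(z)=q(z)(z-y^\circ).$$
We maintain a basis $b_1,\dots,b_n$ of $\mathbb R^n$, initially $b_i=e_i/(64n)$, with coordinate functionals $\alpha_i$. While some $z$ and $i$ satisfy $|\alpha_i(v(z))|>2$, we replace $b_i$ by $v(z)$. This condition is equivalent to
$$\pm\alpha_i(z-y^\circ)-2c(z)/\delta>2$$
for one of the signs, so $2n$ oracle calls find a replacement or show that none exists.

Each replacement more than doubles the absolute value of the determinant. This value starts at $(64n)^{-n}$ and never exceeds $n^{n/2}$. So there are $O(n\log(2n))$ replacements.

*The distribution.* At termination, let $I$ be the set of indices that have been replaced, with $b_i=v(z_i)$ for $i\in I$. Let $\varepsilon=D/(8n)\le\frac18$. Give $z_i$ probability $\varepsilon q(z_i)/n$, and give the remaining mass to $y^\circ$.

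Let $\omega=\mathbf 1-2y\in\{\pm1\}^n$, so that $L(z,y)-L_0=\omega^\top(z-y^\circ)$. With $x_i=\omega^\top b_i$, the expected error is
$$E=L_0+\frac\varepsilon n\sum_{i\in I}x_i .$$
Put $s=\rho-L_0\ge0$. Since $L(z_i,y)\le\rho+2n\,c(z_i)$ and $q(z_i)c(z_i)\le\delta$, we have
$$x_i\le M:=s+2n\delta\qquad(i\in I).$$

*Case $c>\delta$.* By (5),
$$E\le L_0+\varepsilon M\le\rho+D\delta/4\le\rho+\rho c/2 .$$
Also $\rho\le256n^2\delta+2nc\le258n^2c$, so $\rho^2/(600n^2)\le\rho c/2$. The claim follows.

*Case $c\le\delta$.* Now $q(y)\ge\frac12$, so $|\alpha_i(y-y^\circ)|\le4$ for all $i$. Expanding $y-y^\circ$ in the basis gives
$$L_0=|\omega^\top(y-y^\circ)|\le4\sum_{i\in I}|x_i|+\tfrac1{16}.$$
Since $x_i\le2M-|x_i|$, it follows that $\sum_{i\in I}x_i\le2nM-L_0/4+\frac1{64}$. Substituting $L_0=\rho-s$, we obtain
$$E\le\rho-s\Big(1-2\varepsilon-\frac\varepsilon{4n}\Big)-\frac\varepsilon n\Big(\frac\rho4-\frac D{32}-\frac1{64}\Big).$$
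The first bracket is positive. The second is at least $\rho/8$, because $\frac12\le D\le2\rho$. Finally, (5) gives $\rho\le3D$. Thus
$$E\le\rho-\frac{D\rho}{64n^2}\le\rho-\frac{\rho^2}{192n^2},$$
which proves the claim. ∎

## Appendix D. Proof of optimality

**Proof of Theorem 5.** Let $\mathcal Y$ be the Hadamard code, which has $n$ words at pairwise distance $n/2$. Let $T_0=\min\{T,\lfloor n^2R^2B^2/16\rfloor\}$, and note that $T_0\ge R^2B^2/4$. Take orthonormal vectors $e_0$ and $e_{t,y}$, for $t\le T_0$ and $y\in\mathcal Y$.

For $t\le T_0$, let $\phi(x_t,y)=Re_{t,y}/\sqrt2$, and draw $y_t$ uniformly and independently. In later rounds the true label is a fixed $\bar y$, and $\phi(x_t,y)=Re_0\mathbf 1[y=\bar y]$. The vector
$$u=\frac{e_0}R+\frac B{\sqrt{2T_0}}\sum_{t\le T_0}e_{t,y_t}$$
has norm at most $B$, and has zero loss after round $T_0$.

In each of the first $T_0$ rounds, the slack-rescaled loss of $u$ is $\frac n2\big(1-\frac{RB}{2\sqrt{T_0}}\big)$, while every learner has expected error $\frac n2(1-\frac1n)$. Since $\sqrt{T_0}\le nRB/4$, the expected difference of the totals is at least
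$$\frac n2\Big(\frac{RB\sqrt{T_0}}2-\frac{T_0}n\Big)\ge\frac{nRB\sqrt{T_0}}8 .$$
Some fixed sequence attains at least this value. ∎
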